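\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mc}[1]{\langle #1\rangle^{(\mathrm{mc})}_{\Delta}}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}

\title{A Short Proof of Eigenstate Thermalisation for\\
Translation Invariant Mean-Field Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sugimoto, Henheik,
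Riabov and Erd\H{o}s on the Eigenstate Thermalisation Hypothesis (ETH) for a
translation invariant ring of $L$ spins with Gaussian mean-field interaction.
For a fixed bounded observable on $q$ consecutive sites, the ETH holds in the
whole spectrum, with very high probability, with error
$O(L\,2^{-\min\{L/2,\,L-q\}})$. The proof uses a one-line recursion for spin
configurations and the law of one coordinate of a random unit vector.
It also works on tori of any dimension.
\end{abstract}

\noindent\textbf{Keywords:} Eigenstate thermalisation, Translation invariance,
Quantum spin systems, Haar measure

\noindent\textbf{AMS Subject Classification:} 60B20, 82B44

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An isolated quantum system can relax to thermal equilibrium even though its
evolution is unitary. The standard explanation is the \emph{Eigenstate
Thermalisation Hypothesis (ETH)}~\cite{Deutsch,Srednicki,Review}: in the energy
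eigenbasis, a physical observable is nearly diagonal, and its diagonal entries
are close to their microcanonical averages. For Haar distributed eigenbases,
results of this type go back to von Neumann~\cite{vN}, and
Reimann~\cite{Reimann} obtained them for arbitrary observables from L\'evy's
concentration inequality. The ETH for Wigner matrices is due to Cipolloni,
Erd\H{o}s and Schr\"oder~\cite{CES}. For permutation invariant ensembles,
Henheik and Knowles~\cite{HK} recently deduced it from isotropic delocalisation.

A symmetry of the Hamiltonian produces conserved quantities, and these violate
the ETH. For translation symmetry, the numerics of Santos and
Rigol~\cite{SR} indicated that local observables are unaffected (see
also~\cite{KLW,NM} on the entanglement of translation invariant states).
Sugimoto, Henheik, Riabov and Erd\H{o}s~\cite[Theorem~3.1]{SHRE} proved this for
a ring of $L$ spins with Gaussian mean-field interaction. Their proof finds the
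dimensions of the momentum sectors by counting orbits, and compares the traces
of an observable in different sectors by counting loops in a graph. It then
applies the theorem of~\cite{CES} inside each sector, and a separate
concentration estimate between sectors. As they point out, Weingarten calculus
could replace~\cite{CES} at the cost of a high moment computation.

In this paper we prove the same theorem, for all support sizes, in two short
steps. First, a configuration that agrees with its shift by $j\le L/2$ outside
the first $q$ sites is determined by its first $\max\{q,j\}$ spins. This
observation replaces both counting arguments. Second, a single overlap of two
orthogonal vectors, which has an explicit tail, controls all matrix elements:
the diagonal ones, the off-diagonal ones within a sector, and those between
sectors. No local law, concentration theorem or moment expansion is needed.
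As by-products, the loss $2^{\xi L}$ in the error bound of~\cite{SHRE} becomes a
factor $L$, and the extension to higher dimensions takes a few lines. We do not
treat non-Gaussian couplings or short-range interactions, which are also
outside the theorem of~\cite{SHRE}.

Several ingredients are borrowed. The Fourier expansion of the sector traces
and their evaluation in the product basis are the starting point
of~\cite[Section~3.2]{SHRE}. Randomising a fixed eigenbasis is the classical
device of~\cite{vN,Reimann}, and is used with permutations in~\cite{HK}.
Rotating two eigenvectors by $45^\circ$ to relate diagonal and off-diagonal
elements is also known. The relation appears in work of Foini and
Kurchan~\cite{FK} and in~\cite[footnote~6]{HK}, and Sugimoto, Hamazaki and
Ueda~\cite[Supplemental Material]{SHU} use it, as we do, to deduce a diagonal
bound from an off-diagonal one. Our contribution is the recursion in the first
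step, and the reduction of the rest of the theorem to one elementary estimate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{sec:setup}

The Hilbert space of $L$ spins on a ring is $\cH:=(\mathbb{C}^2)^{\otimes L}$,
of dimension $N:=2^L$. Its product basis $|s\rangle$ is indexed by the
configurations $s\in\{\uparrow,\downarrow\}^L$, and the translation operator is
$T|s_1s_2\ldots s_L\rangle:=|s_2\ldots s_Ls_1\rangle$. For $k=0,\ldots,L-1$, the
\emph{momentum sector} $\cH_k$ is the eigenspace of $T$ with eigenvalue
$e^{2\pi ik/L}$. Its orthogonal projection and its dimension are
\begin{equation}\label{eq:Pi}
  \Pi_k=\frac1L\sum_{j=0}^{L-1}e^{2\pi ikj/L}\,T^{-j}\,,\qquad d_k:=\tr\Pi_k\,.
\end{equation}
We study the mean-field case of the ensemble of~\cite{Ensemble,SHRE}.

\begin{Def}[Hamiltonian]\label{def:H}
Let $\sigma^{(0)}=I$ and let $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$ be the
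Pauli matrices. We set
\begin{equation}\label{eq:H}
  H:=\sum_{j=0}^{L-1}T^{-j}hT^{j}\,,\qquad
  h:=\sum_{p\in\{0,1,2,3\}^L}J_p\,
  \sigma^{(p_1)}\otimes\cdots\otimes\sigma^{(p_L)}\,,
\end{equation}
where the $J_p$ are independent real centred Gaussian variables with a common
variance $v^2>0$.
\end{Def}

Clearly $H$ commutes with $T$. Let $\cU$ be the compact group of all unitaries
that commute with $T$, that is, that preserve every sector. Beyond $HT=TH$, we
need only the following two properties of $H$.

\begin{lemma}\label{lem:sym}
For every $U\in\cU$, the matrices $UHU^*$ and $H$ have the same law. Moreover,
the spectrum of $H$ is almost surely simple.
\end{lemma}

\begin{proof}
The Pauli strings in~\eqref{eq:H} are a Hilbert--Schmidt orthogonal basis of the
Hermitian matrices, each of squared norm $N$. Hence $h$ has a density
proportional to $\exp(-\tr h^2/(2Nv^2))$, and $UhU^*$ has the same law as $h$.
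As $U$ commutes with $T$, replacing $h$ by $UhU^*$ replaces $H$ by $UHU^*$.

For simplicity of the spectrum we use the usual discriminant argument
(cf.~\cite[Lemma~2]{KLW}). The discriminant of the characteristic polynomial of
$H$ is a polynomial in the $J_p$. It is non-zero when $h$ commutes with $T$ and
has simple spectrum, since then $H=Lh$. So it vanishes only on a null set.
\end{proof}

We write $E_1<\cdots<E_N$ for the eigenvalues of $H$ and $\psi_1,\ldots,\psi_N$
for normalised eigenvectors. Each $\psi_a$ is unique up to a phase and lies in
one sector, so our index $a$ stands for the pair of labels $(k,\alpha)$
in~\cite{SHRE}.

\begin{Def}[Microcanonical average]\label{def:mc}
For a self-adjoint $A$ and $\Delta>0$, we denote by $\mc{A}(E_a)$ the arithmetic
mean of $\me{\psi_b}{A}{\psi_b}$ over all $b$ with $|E_b-E_a|\le\Delta$.
\end{Def}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
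\section{Main result in the mean-field case}\label{sec:main}

For $0\le q\le L$, a \emph{$q$-local observable} is a self-adjoint operator
$A=A_q\otimes I_{L-q}$ acting only on the first $q$ sites. (The position of the
block is immaterial, since translating $A$ multiplies $\me{\psi_a}{A}{\psi_b}$
by a phase, equal to $1$ if $a=b$.) We write $\|A\|$ for the operator norm and
set
\[
  \av{A}:=\frac{\tr A}{N}\,,\qquad
  \varepsilon:=2^{-\min\{L/2,\,L-q\}}=\frac{2^{\max\{q,\,L/2\}}}{N}\,.
\]

\begin{theorem}[ETH for translation invariant mean-field systems]\label{thm:main}
Let $L\ge10$, let $H$ be as in Definition~\ref{def:H}, and let $A$ be a
deterministic $q$-local observable. For every $D>0$, with probability at least
$1-N^{-D}$, the bound
\begin{equation}\label{eq:main}
  \max_{a,b}\Big|\me{\psi_a}{A}{\psi_b}-\delta_{ab}\mc{A}(E_a)\Big|
  \le \frac{C_D\,L\,\|A\|}{2^{\min\{L/2,\,L-q\}}}
\end{equation}
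holds for all $\Delta>0$ simultaneously, where $C_D:=8(1+\sqrt{2D+4})$.
\end{theorem}

Theorem~3.1 of~\cite{SHRE} states that, for $\|A\|\lesssim1$, any $\xi,D>0$ and
large $L$, the left-hand side of~\eqref{eq:main} is at most $N^\xi\varepsilon$
with probability at least $1-N^{-D}$. This follows from
Theorem~\ref{thm:main} because $L=\log_2N$. Higher dimensions are treated in
Appendix~\ref{app}.

\begin{remark}[Uniformity in the observable]
Every $q$-local $A$ is a linear combination of $4^q$ Pauli strings with
coefficients bounded by $\|A\|$. So, with probability at least $1-4^qN^{-D}$,
the bound~\eqref{eq:main} holds for all $q$-local $A$ at once, with $4^qC_D$ in
place of $C_D$. For fixed $q$ this recovers~\cite[Remark~3.2]{SHRE}.
\end{remark}

As in~\cite{SHRE}, we first compare the matrix elements with the normalised
trace.

\begin{prop}\label{prop:main}
Let $L\ge10$ and let $A$ be a deterministic $q$-local observable with $\tr A=0$
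and $\|A\|\le1$. Then, for every $t>0$,
\begin{equation}\label{eq:prop}
  \Prob\Big[\max_{a,b}|\me{\psi_a}{A}{\psi_b}|>2t+2L\varepsilon\Big]
  \le N^2e^{-Nt^2/(2L)}\,.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $A\ne0$. Apply Proposition~\ref{prop:main} to
$(A-\av{A})/(2\|A\|)$ with $t=L\sqrt{(2D+4)/N}\le L\varepsilon\sqrt{2D+4}$.
Outside an event of probability $N^2e^{-(D+2)L}\le N^{-D}$, we obtain
\[
  \max_{a,b}\big|\me{\psi_a}{A}{\psi_b}-\delta_{ab}\av{A}\big|
  \le\tfrac12C_DL\varepsilon\|A\|\,.
\]
Every microcanonical average is a mean of diagonal elements, so it too lies
within $\frac12C_DL\varepsilon\|A\|$ of $\av{A}$. The triangle inequality
gives~\eqref{eq:main}.
\end{proof}

The proof of Proposition~\ref{prop:main} has two steps.
\begin{enumerate}
\item The trace of a local observable is shared almost equally among the
sectors (Lemma~\ref{lem:trace}).
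\item After a random rotation of the sectors, the matrix element between two
orthogonal vectors is small (Lemma~\ref{lem:overlap}).
\end{enumerate}
We state both lemmas, deduce the proposition, and then prove them in
Sections~\ref{sec:trace} and~\ref{sec:overlap}.

\begin{lemma}[Step 1: Sector traces]\label{lem:trace}
For every $q$-local observable $A$ and every $k$,
\begin{equation}\label{eq:trace}
  \Big|\tr(\Pi_kA)-\frac{\tr A}{L}\Big|\le 2^{\max\{q,\,L/2\}}\|A\|
  =N\varepsilon\|A\|\,.
\end{equation}
In particular, $d_k\ge N/(2L)+2$ for $L\ge10$.
\end{lemma}

\begin{lemma}[Step 2: A single overlap]\label{lem:overlap}
Let $L\ge10$ and let $U$ be Haar distributed on $\cU$. Fix an operator $A$ with
$\|A\|\le1$ and orthonormal vectors $x,y$, with $y$ in a momentum sector. Then,
for every $t>0$,
\begin{equation}\label{eq:overlap}
  \Prob\big[\,|\me{x}{U^*AU}{y}|>t\,\big]\le e^{-Nt^2/(2L)}\,.
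\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $U$ be Haar distributed on $\cU$ and independent of $H$. By
Lemma~\ref{lem:sym}, it suffices to prove~\eqref{eq:prop} for $UHU^*$, whose
eigenvectors are $U\psi_a$. We condition on $H$, so that the $\psi_a$ are fixed,
and set $B:=U^*AU$ and $B_{ab}:=\me{\psi_a}{B}{\psi_b}$. We have to bound
$\max_{a,b}|B_{ab}|$.

Apply Lemma~\ref{lem:overlap} to the pairs $(x,y)=(\psi_a,\psi_b)$ for all
$a<b$, and to the pairs
\begin{equation}\label{eq:rot}
  (x,y)=\Big(\frac{\psi_a+\psi_b}{\sqrt2},\frac{\psi_a-\psi_b}{\sqrt2}\Big)
  \quad\text{for all $a<b$ with $\psi_a,\psi_b$ in the same sector.}
\end{equation}
There are at most $N^2$ pairs in total. Outside an event of probability at most
$N^2e^{-Nt^2/(2L)}$, all of them satisfy $|\me{x}{B}{y}|\le t$.

The first family then gives $|B_{ab}|\le t$ for $a\neq b$. For the
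pair~\eqref{eq:rot} we have $2\operatorname{Re}\me{x}{B}{y}=B_{aa}-B_{bb}$, so
two diagonal elements from the same sector differ by at most $2t$. Each is
therefore within $2t$ of their mean over that sector $\cH_k$, which is
\[
  \frac{\tr(\Pi_kB)}{d_k}=\frac{\tr(\Pi_kA)}{d_k}
\]
because $U$ commutes with $\Pi_k$. By Lemma~\ref{lem:trace} and $\tr A=0$, this
mean has modulus at most $N\varepsilon/d_k\le2L\varepsilon$. Hence
$|B_{aa}|\le2t+2L\varepsilon$ for all $a$.
\end{proof}

\subsection{Sector traces: Proof of Lemma~\ref{lem:trace}}\label{sec:trace}

The term $j=0$ in~\eqref{eq:Pi} contributes $\tr A/L$ to $\tr(\Pi_kA)$. So it is
enough to show that
\begin{equation}\label{eq:shift}
  |\tr(AT^{-j})|\le2^{\max\{q,\,L/2\}}\|A\|\,,\qquad j=1,\ldots,L-1\,.
\end{equation}
Replacing $j$ by $L-j$ conjugates the trace, so we may assume $j\le L/2$. In
the sum
\[
  \tr(AT^{-j})=\sum_s\me{s}{AT^{-j}}{s}\,,
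\]
each term has modulus at most $\|A\|$. Since $A$ does not act on the sites
$m>q$, the term vanishes unless $s$ agrees with its shift on these sites. In
particular, a contributing $s$ satisfies
\begin{equation}\label{eq:rec}
  s_m=s_{m-j}\qquad\text{for}\quad\max\{q,j\}<m\le L\,.
\end{equation}
This recursion determines $s$ from its first $\max\{q,j\}$ entries. At most
$2^{\max\{q,j\}}$ terms are therefore non-zero, which proves~\eqref{eq:shift}.

For $A=I$ and $q=0$, the bound~\eqref{eq:trace} gives $d_k\ge N/L-\sqrt N$.
If $L\ge10$, then $\sqrt N\ge3L$, and so
$N/(2L)\ge\frac32\sqrt N\ge\sqrt N+2$. This yields $d_k\ge N/(2L)+2$. \qed

\subsection{A single overlap: Proof of Lemma~\ref{lem:overlap}}\label{sec:overlap}

Let $y\in\cH_k$ and put $\cK:=\cH_k\cap x^\perp$. Then $y\in\cK$, and
$n:=\dim\cK\ge d_k-1$ satisfies $n-1\ge N/(2L)$ by Lemma~\ref{lem:trace}. Let $W$
be a Haar unitary on $\cK$, independent of $U$ and extended by the identity on
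$\cK^\perp$. Then $W\in\cU$, so $UW$ has the same law as $U$. Since $Wx=x$, the
overlap in~\eqref{eq:overlap} has the same law as $\me{x}{U^*AU}{Wy}$.

Given $U$, this is the scalar product of a fixed vector of norm at most $1$ with
the vector $Wy$, which is uniform on the unit sphere of $\cK$. Its modulus is
thus distributed as $c|z_1|$, where $0\le c\le1$ and $z$ is uniform on the unit
sphere of $\mathbb{C}^n$. Realising $z$ as a normalised complex Gaussian vector,
we have $|z_1|^2=\eta_1/(\eta_1+\cdots+\eta_n)$ with independent standard
exponential variables $\eta_i$. For $t<1$ and $\lambda:=t^2/(1-t^2)$, it follows
that
\[
  \Prob\big[|z_1|>t\big]
  =\Prob\big[\eta_1>\lambda(\eta_2+\cdots+\eta_n)\big]
  =\big(\mathbb{E}\,e^{-\lambda\eta_2}\big)^{n-1}
  =(1-t^2)^{n-1}\le e^{-Nt^2/(2L)}\,.
\]
For $t\ge1$ the probability is zero. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}. The matching lower bound for
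large supports also has a short proof.

\begin{remark}[Optimality for $q\ge L/2$]
Following~\cite[Lemma~3.9]{SHRE}, let $q\ge2$ and
$A=(T_q+T_q^{-1})\otimes I_{L-q}$, where $T_q$ is the cyclic translation of the
first $q$ spins. The permutation $T^{-1}(T_q\otimes I)$ fixes the $2^q$
configurations with $s_m=s_1$ for all $m>q$, and $T^{-1}(T_q^{-1}\otimes I)$
fixes the two constant ones. Also $\av{A}\tr T^{-1}=2^{3-q}\le2$. Evaluating the
trace in the basis $(\psi_a)$, which diagonalises $T$, we find
\[
  2^q\le\tr\big(T^{-1}(A-\av{A})\big)
  \le N\max_a\big|\me{\psi_a}{A}{\psi_a}-\av{A}\big|\,.
\]
When $\Delta\ge E_N-E_1$ we have $\mc{A}(E_a)=\av{A}$. For $q\ge L/2$ the
rate $2^{-(L-q)}$ in~\eqref{eq:main} is therefore optimal up to the factor
$C_DL$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Extension to higher dimensions}\label{app}

\subsection{Multidimensional setup}

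Place a spin at each site of the torus
$\mathbb{T}:=\prod_{r=1}^d\mathbb{Z}/L_r\mathbb{Z}$, with coordinates
$1\le m_r\le L_r$, and set $V:=\prod_rL_r$ and $N:=2^V$. For
$\mathbf{j}\in\mathbb{T}$, the translation $T^{\mathbf{j}}$ maps the
configuration $s$ to $s(\,\cdot+\mathbf{j})$. The Hamiltonian is
$H:=\sum_{\mathbf{j}}T^{-\mathbf{j}}hT^{\mathbf{j}}$, where $h$ is the Gaussian
combination~\eqref{eq:H} of all $4^V$ Pauli strings. The sectors are the joint
eigenspaces of the translations, with projections
\[
  \Pi_{\mathbf{k}}=\frac1V\sum_{\mathbf{j}\in\mathbb{T}}
  e^{2\pi i\sum_rk_rj_r/L_r}\,T^{-\mathbf{j}}\,,\qquad\mathbf{k}\in\mathbb{T}\,,
\]
and $\cU$ is the group of unitaries commuting with all translations.
Lemma~\ref{lem:sym} holds with the same proof, and we keep the notation $E_a$,
$\psi_a$ and Definition~\ref{def:mc}. An observable is \emph{$\mathbf{q}$-local}
if it acts only on the box
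$\{\mathbf{m}: 1\le m_r\le q_r\text{ for all }r\}$, where $0\le q_r\le L_r$.

\subsection{Multidimensional version of the theorem}

\begin{theorem}[ETH on $d$-dimensional tori]\label{thm:d}
Let $V\ge10$, let $H$ be as above, and let $A$ be a deterministic
$\mathbf{q}$-local observable. Set
$\rho:=\max\{1/2,\,q_1/L_1,\ldots,q_d/L_d\}$. For every $D>0$, with probability
at least $1-N^{-D}$, we have for all $\Delta>0$
\[
  \max_{a,b}\Big|\me{\psi_a}{A}{\psi_b}-\delta_{ab}\mc{A}(E_a)\Big|
  \le\frac{C_D\,V\,\|A\|}{2^{(1-\rho)V}}\,.
\]
\end{theorem}

The case $\rho=1/2$ gives~\cite[Theorem~A.3]{SHRE}, where $q_r\le L_r/2$ is
assumed for all $r$.

\begin{proof}
The geometry of the ring entered Section~\ref{sec:main} only
through~\eqref{eq:shift}. Its analogue is
\begin{equation}\label{eq:shiftd}
  |\tr(AT^{-\mathbf{j}})|\le2^{\rho V}\|A\|\,,\qquad\mathbf{j}\ne\mathbf{0}\,.
\end{equation}
To prove it, choose $r$ with $j_r\not\equiv0\pmod{L_r}$. Replacing $\mathbf{j}$
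by $-\mathbf{j}$ conjugates the trace, so we may assume $1\le j_r\le L_r/2$. As
in~\eqref{eq:rec}, a configuration contributes to the trace only if
$s(\mathbf{m})=s(\mathbf{m}-\mathbf{j})$ whenever $m_r>\max\{q_r,j_r\}$. By
induction on $m_r$, it is determined by its values on the slab
$m_r\le\max\{q_r,j_r\}$. This slab has at most $\rho V$ sites, which
gives~\eqref{eq:shiftd}.

For $A=I$ we may take $\mathbf{q}=\mathbf{0}$ and $\rho=1/2$. The proofs of
Lemmas~\ref{lem:trace} and~\ref{lem:overlap}, Proposition~\ref{prop:main} and
Theorem~\ref{thm:main} now apply with $V$ in place of $L$ and
$\varepsilon:=2^{-(1-\rho)V}\ge N^{-1/2}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
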